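# A Short Proof of the Strong Universal Consistency of Neural Network Classifiers

Claude

*Autonomous unpublished manuscript*

*Abstract*— **A theorem of Faragó and Lugosi states that minimizing the training error over networks with one hidden layer of k threshold neurons is strongly universally consistent, provided that k → ∞ and k log(n)/n → 0 as the sample size n grows. A short, self-contained proof is given, valid for every distribution and every choice of minimizer. It uses no universal approximation theorem, and no real-valued function is approximated. Instead, finitely many points are sorted by norm, and one neuron per point gives an explicit network that agrees with the Bayes rule outside a set of small probability. The estimation error is handled by a one-sided moment inequality, proved from first principles.**

*Index Terms*— **Pattern recognition, neural networks, universal consistency, empirical risk minimization, decision lists**

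## I. Introduction

Let $(X,Y)$ be a random pair consisting of an *observation* $X\in\mathcal R^d$ and its *class* $Y\in\{0,1\}$. A *classification rule* is a Borel function $g:\mathcal R^d\to\{0,1\}$, and its *error probability* is $L(g)=\Pr\{g(X)\ne Y\}$. The smallest error probability is the *Bayes risk* $L^*$. It is attained by the *Bayes rule* $g^*$, which decides 0 exactly when $\Pr\{Y=0\mid X=x\}\ge 1/2$.

The data are $n$ independent copies $\xi_n=((X_1,Y_1),\dots,(X_n,Y_n))$ of $(X,Y)$. A rule $g_n$ chosen from the data is, as usual, assumed measurable in $(x,\xi_n)$, so that $L(g_n)$ is a random variable. The sequence $\{g_n\}$ is *strongly universally consistent* if $L(g_n)\to L^*$ with probability one, whatever the distribution of $(X,Y)$.

Put $\sigma(t)=1$ for $t\ge0$ and $\sigma(t)=-1$ for $t<0$. A *network with $k$ hidden neurons* computes

$$f(x)=c_0+\sum_{i=1}^k c_i\,\sigma(a_i^Tx+b_i),\qquad a_i\in\mathcal R^d,\quad b_i,c_i\in\mathcal R, \tag{1}$$

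and decides 0 if $f(x)\ge1/2$ and 1 otherwise. Let $\mathcal C_k$ be the set of these rules. Zero weights are allowed, so $\mathcal C_k\subset\mathcal C_{k+1}$. We study rules that minimize the *empirical error*

$$\hat L_n(g)=\frac1n\sum_{j=1}^n I_{\{g(X_j)\ne Y_j\}}$$

over $\mathcal C_k$, where $I$ denotes an indicator.

Faragó and Lugosi [7, Theorem 1] proved that such minimizers are strongly universally consistent if $k\to\infty$ and $k\log(n)/n\to0$. Their proof, like the textbook version of Devroye, Györfi, and Lugosi [6, Ch. 30], has two halves.

For the *approximation error*, the excess risk is bounded by an $L_1$ distance to the a posteriori probability. That function is approximated by a continuous one, which is in turn approximated by a network. The last step is the universal approximation theorem, which Cybenko [5] obtained from the Hahn–Banach and Riesz theorems and Fourier analysis, and Hornik, Stinchcombe, and White [10] from the Stone–Weierstrass theorem. For the *estimation error*, the inequality of Vapnik and Chervonenkis [15] is combined with counting theorems of Cover [4] and of Baum and Haussler [3].

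Our main simplification replaces the whole first half by one formula, which is verified by expanding $\|x-z\|^2$. This is possible because a classifier only needs $f$ to lie on the correct side of the threshold. The values of $f$ may be very far from the a posteriori probability.

The construction has several antecedents. Cutting off points of one class by successive hyperplanes, and encoding the order of the cuts by geometrically decreasing weights, is a known device for finite sets; see Marchand, Golea, and Ruján [11] and the *threshold decision lists* of Anthony [1]. Hanin and Sellke [9] cut small corners from convex sets to build deep, narrow ReLU networks. Closest to our argument, Ghosal, Mahankali, and Sun [8] treat points in order of decreasing norm to make two sets linearly separable with one ReLU layer. Monico [12] and Sung [13] give elementary separations of compact sets for continuous activations, using two hidden layers. What we add is a few-line covering argument that produces a threshold decision list for any two disjoint compact sets, and the observation that the consistency theorem needs nothing more.

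The second half is a streamlined form of classical arguments, given in full. It uses Schläfli's recursion as in [4], the layer-by-layer count of [3], and the second sample of [15], introduced through Jensen's inequality as in [14, Sec. 2.3]. Since we compare the minimizer with one fixed network, a one-sided bound suffices. The only outside facts used are the inner regularity of Borel probability measures on $\mathcal R^d$, the inequalities of Jensen and Markov, the Borel–Cantelli lemma, and the strong law of large numbers.

Section II contains the complete proof. Section III records a rate of convergence that comes with it.

## II. Consistency

We first write down a network that is nearly as good as the Bayes rule.

**Lemma 1:** For every distribution of $(X,Y)$ and every $0<\epsilon<1$, there are an integer $m$ and a rule $g\in\mathcal C_m$ with $L(g)\le L^*+\epsilon$.

*Proof:* By inner regularity, the probability that $X$ lies in a Borel set is the supremum of the probabilities of its compact subsets. Choose compact sets $K_0\subset\{g^*=0\}$ and $K_1\subset\{g^*=1\}$ whose union $K$ satisfies $\Pr\{X\notin K\}\le\epsilon$. It suffices to find a network rule that equals $g^*$ on $K$.

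Since $K_0$ and $K_1$ are disjoint and compact, there is a $\delta>0$ such that

$$g^*(x)=g^*(z)\quad\text{whenever } x,z\in K \text{ and } \|x-z\|^2<2\delta. \tag{2}$$

Consider the identity

$$\|x-z\|^2=2z^T(z-x)+\big(\|x\|^2-\|z\|^2\big). \tag{3}$$

Both terms on the right vanish at $x=z$. Hence the set $U_z$ of points $x$ at which both are less than $\delta$ is an open neighborhood of $z$. Cover $K$ by finitely many sets $U_{z_1},\dots,U_{z_m}$ with $z_i\in K$, numbered so that

$$\|z_1\|\ge\|z_2\|\ge\dots\ge\|z_m\|.$$

Define

$$H_i=\{x:2z_i^T(z_i-x)\le\delta\},\qquad f(x)=\sum_{i=1}^m(-1)^{g^*(z_i)}\,2^{m-i}\,I_{\{x\in H_i\}}. \tag{4}$$

This is a network with $m$ hidden neurons, because $2I_{\{x\in H_i\}}=1+\sigma(\delta-2z_i^T(z_i-x))$.

Let $x\in K$. Then $x\in U_{z_j}\subset H_j$ for some $j$. Let $i$ be the first index with $x\in H_i$. Since $i\le j$, we have $\|z_i\|\ge\|z_j\|$, and (3) gives

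$$\|x-z_i\|^2\le\delta+\big(\|x\|^2-\|z_j\|^2\big)<2\delta .$$

By (2), the first nonzero term of $f(x)$ is therefore $(-1)^{g^*(x)}2^{m-i}$. The later terms total at most $2^{m-i}-1$ in absolute value. Thus $f(x)\ge1$ if $g^*(x)=0$, and $f(x)\le-1$ if $g^*(x)=1$. □

Next we count the ways in which networks can classify a sample. Write

$$w=k(d+1)+(k+1)$$

for the number of parameters in (1).

**Lemma 2:** The rules in $\mathcal C_k$ classify any $m$ points $x_1,\dots,x_m$ in at most $(m+1)^w$ ways.

*Proof:* We claim that a linear subspace $F\subset\mathcal R^m$ of dimension at most $p$ yields at most $(m+1)^p$ patterns $(\sigma(u_1),\dots,\sigma(u_m))$, $u\in F$. This is trivial if $m=0$ or $p=0$. Otherwise, by induction on $m$, there are at most $m^p$ patterns on the first $m-1$ coordinates, each with one or two extensions.

Suppose that a pattern has two extensions, given by $u,u'\in F$ with $u_m\ge0>u'_m$. Some convex combination of $u$ and $u'$ has last coordinate zero, and it has the same first $m-1$ signs. So the pattern also arises from the subspace $\{v\in F:v_m=0\}$, which omits $u'$ and thus has dimension at most $p-1$. By induction there are at most $m^{p-1}$ such patterns. The claim follows from $m^p+m^{p-1}\le(m+1)^p$.

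By the claim with $p=d+1$, each hidden neuron has at most $(m+1)^{d+1}$ output vectors on $x_1,\dots,x_m$. Once all $k$ output vectors are fixed, $(f(x_j)-1/2)_{j\le m}$ lies in the span of these vectors and $(1,\dots,1)$. This leaves at most $(m+1)^{k+1}$ classifications. Multiplying the counts proves the lemma. □

The count limits how much the training error can understate the error probability.

**Lemma 3:** Let $g_n\in\mathcal C_k$ be any rule chosen from the data, and put $\Delta_n=L(g_n)-\hat L_n(g_n)$. For every $t>0$,

$$E\,e^{tn\Delta_n}\le(2n+1)^w e^{nt^2/2}.$$

*Proof:* Take $n$ further independent copies $(X_{n+j},Y_{n+j})$, $1\le j\le n$, of $(X,Y)$. For $g\in\mathcal C_k$ define $v(g)\in\{-1,0,1\}^n$ by

$$v_j(g)=I_{\{g(X_{n+j})\ne Y_{n+j}\}}-I_{\{g(X_j)\ne Y_j\}}.$$

By Lemma 2, the random set $V=\{v(g):g\in\mathcal C_k\}$ has at most $(2n+1)^w$ elements. Since $n\Delta_n=E\big(\sum_j v_j(g_n)\mid\xi_n\big)$, Jensen's inequality gives

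$$E\,e^{tn\Delta_n}\le E\prod_{j=1}^n e^{tv_j(g_n)}\le E\sum_{v\in V}\prod_{j=1}^n e^{tv_j}. \tag{5}$$

Exchanging the $j$th and $(n+j)$th pairs preserves the joint distribution of the $2n$ pairs and negates the $j$th coordinate of every vector in $V$. Hence, for any fixed signs $s_1,\dots,s_n\in\{-1,1\}$, the right side of (5) is unchanged when each $v_j$ is replaced by $s_jv_j$. Averaging over all $2^n$ choices of signs shows that it equals

$$E\sum_{v\in V}\prod_{j=1}^n\cosh(tv_j)\le(2n+1)^w(\cosh t)^n\le(2n+1)^we^{nt^2/2}.\qquad\square$$

*Remark:* The sums over $V$ are measurable, because rational parameters already give all classifications of a finite set. Indeed, raising the $b_i$ and $c_0$ slightly makes every threshold comparison on that set strict without changing its outcome. All parameters can then be moved to nearby rationals.

The theorem of Faragó and Lugosi now follows.

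**Theorem 1:** Let $k=k_n$ satisfy

$$k\to\infty\qquad\text{and}\qquad\frac{k\log(n)}{n}\to0, \tag{6}$$

and let $g_n$ be any minimizer of $\hat L_n$ over $\mathcal C_k$. Then, for every distribution of $(X,Y)$,

$$\lim_{n\to\infty}L(g_n)=L^*\quad\text{with probability one.}$$

*Proof:* Fix $0<\epsilon<1$ and take $g\in\mathcal C_m$ from Lemma 1. For all large $n$ we have $k\ge m$, so $g\in\mathcal C_k$ and

$$L(g_n)=\hat L_n(g_n)+\Delta_n\le\hat L_n(g)+\Delta_n. \tag{7}$$

By the strong law of large numbers, $\hat L_n(g)\to L(g)\le L^*+\epsilon$ with probability one. By Markov's inequality and Lemma 3 with $t=\epsilon$,

$$\Pr\{\Delta_n\ge\epsilon\}\le(2n+1)^we^{-n\epsilon^2/2}.$$

This is summable in $n$, since (6) gives $w\log(2n+1)=o(n)$. By the Borel–Cantelli lemma, with probability one, $\Delta_n<\epsilon$ for all large $n$. Thus (7) yields $\limsup_n L(g_n)\le L^*+2\epsilon$ with probability one. Since $L(g_n)\ge L^*$, letting $\epsilon\to0$ along a sequence completes the proof. □

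## III. Rate of Convergence

Lemma 3 also bounds the expected estimation error. The bound has the same order as that of [7, Lemma 3].

**Theorem 2:** For every distribution and all $n,k\ge1$, any minimizer $g_n$ of $\hat L_n$ over $\mathcal C_k$ satisfies

$$E\,L(g_n)-\inf_{g\in\mathcal C_k}L(g)\le\sqrt{\frac{2w\log(2n+1)}{n}}.$$

*Proof:* Inequality (7) holds for every fixed $g\in\mathcal C_k$, and taking expectations gives $E\,L(g_n)\le L(g)+E\Delta_n$. By Jensen's inequality and Lemma 3,

$$E\Delta_n\le\frac{w\log(2n+1)}{tn}+\frac t2.$$

Choose $t=\sqrt{2w\log(2n+1)/n}$. □

Suppose that $\inf_{g\in\mathcal C_k}L(g)-L^*=O(k^{-1/2})$. Since $w\le4kd$, taking $k$ of order $\sqrt{n/(d\log n)}$ gives

$$E\,L(g_n)-L^*=O\left(\left(\frac{d\log n}{n}\right)^{1/4}\right).$$

This is the rate of [7, Theorem 2]. There the $O(k^{-1/2})$ bound is deduced, under a smoothness condition, from a theorem of Barron [2]. We do not reprove that bound, and Theorem 1 does not depend on it.

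## IV. Conclusion

The consistency theorem, with its original hypotheses, follows from a sorted finite cover, a counting recursion, and an exchange of sample points. The plug-in inequality, the density of continuous functions in $L_1$, and the universal approximation theorem are all replaced by the explicit network (4).

The proof also shows that the magnitudes of the output weights need not be trained. Lemma 3 holds for any rule chosen from $\mathcal C_k$, and (7) compares that rule only with (4). Theorem 1 therefore remains true if the empirical error is minimized only over the networks $\sum_{i=1}^m\pm2^{m-i}I_{\{a_i^Tx+b_i\ge0\}}$ with $m\le k$, that is, over threshold decision lists of length at most $k$.

## References

[1] M. Anthony, "Generalization error bounds for threshold decision lists," *J. Machine Learning Res.*, vol. 5, pp. 189–217, 2004.

[2] A. R. Barron, "Universal approximation bounds for superpositions of a sigmoidal function," *IEEE Trans. Inform. Theory*, vol. 39, pp. 930–945, 1993.

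[3] E. B. Baum and D. Haussler, "What size net gives valid generalization?" *Neural Computat.*, vol. 1, pp. 151–160, 1989.

[4] T. M. Cover, "Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition," *IEEE Trans. Electron. Comput.*, vol. 14, pp. 326–334, 1965.

[5] G. Cybenko, "Approximation by superpositions of a sigmoidal function," *Math. Contr., Signals, Syst.*, vol. 2, pp. 303–314, 1989.

[6] L. Devroye, L. Györfi, and G. Lugosi, *A Probabilistic Theory of Pattern Recognition*. New York: Springer, 1996.

[7] A. Faragó and G. Lugosi, "Strong universal consistency of neural network classifiers," *IEEE Trans. Inform. Theory*, vol. 39, pp. 1146–1151, 1993.

[8] P. Ghosal, S. Mahankali, and Y. Sun, "Randomly initialized one-layer neural networks make data linearly separable," arXiv:2205.11716, 2022.

[9] B. Hanin and M. Sellke, "Approximating continuous functions by ReLU nets of minimal width," arXiv:1710.11278, 2017.

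[10] K. Hornik, M. Stinchcombe, and H. White, "Multilayer feedforward networks are universal approximators," *Neural Net.*, vol. 2, pp. 359–366, 1989.

[11] M. Marchand, M. Golea, and P. Ruján, "A convergence theorem for sequential learning in two-layer perceptrons," *Europhys. Lett.*, vol. 11, pp. 487–492, 1990.

[12] C. Monico, "An elementary proof of a universal approximation theorem," arXiv:2406.10002, 2024.

[13] C. Sung, "Geometric separation and constructive universal approximation with two hidden layers," arXiv:2602.12482, 2026.

[14] A. W. van der Vaart and J. A. Wellner, *Weak Convergence and Empirical Processes*. New York: Springer, 1996.

[15] V. N. Vapnik and A. Ya. Chervonenkis, "On the uniform convergence of relative frequencies of events to their probabilities," *Theory Probab. Appl.*, vol. 16, pp. 264–280, 1971.
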